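# A Conditional Dichotomy for Unary Integer Linear Programming on Hereditary, Leaf-Closed Classes with Bounded Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

Eiben, Ganian, Knop and Ordyniak (IJCAI 2018) solve a unary integer linear program $I$ of signed clique-width $k$ in time $|I|^{O(k)}$. We prove a converse for every class of constraint matrices that has bounded entries and is closed under two operations: taking submatrices, and adding a row or column whose only non-zero entry is 1 or 2.

Under a non-uniform, almost-everywhere form of the Exponential Time Hypothesis (ETH), unary ILP on such a class is solvable in quasi-polynomial time if and only if the class has polylogarithmic signed clique-width. When the width is not polylogarithmic, the ordinary ETH excludes running time $f(k)\cdot|I|^{k^{\varepsilon}}$ for some $\varepsilon>0$ that depends on the class. It does so for every $\varepsilon<1$ if the class also has linear neighborhood complexity. The main tool is a routing theorem for matrices of bounded VC-dimension. It plays the role that the polynomial grid theorem plays for sparse graphs.

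## 1 Introduction

Much of the structural theory of Integer Linear Programming (ILP) is a search for larger tractable classes of constraint matrices. For instances encoded in unary, Eiben *et al.* [2018] extended this search to dense matrices. They showed that bounded *signed clique-width* of the incidence graph gives a polynomial-time algorithm, and that several natural relaxations of this parameter do not. This leaves the question of whether some entirely different restriction could do much better.

The usual hardness proofs cannot answer this question, because they design their own matrices. An answer has to start from an *arbitrary* matrix of large width and make it hard. For sparse structures one would look for a large grid minor or an embedded expander. In a dense matrix, however, a path in the incidence graph is of little use, since each of its variables also affects many other constraints.

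We answer the question, up to quasi-polynomial time, for *admissible* classes. These have bounded entries and are closed under submatrices and under attaching leaves with coefficient 1 or 2 to the incidence graph. Attaching trees changes treewidth, genus, degeneracy, twin-width and signed clique-width by at most an additive constant, so this closure is harmless for such parameters. Some closure is also necessary. Totally unimodular matrices are tractable and can have large width, and they are closed under attaching leaves with coefficient 1.

Our main result (Theorem 6) assumes the non-uniform ETH of Subsection 2.1. It states that **Unary ILP on an admissible class has a quasi-polynomial algorithm exactly when the class has polylogarithmic signed clique-width**. So if any algorithm solves such a class in quasi-polynomial time, then plain dynamic programming does too. Theorem 7 adds, under the ordinary ETH, that beyond this threshold the exponent of the running time must grow polynomially with the width. Table 1 summarizes both results.

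| Signed clique-width $k$ of the class | Unary ILP | Hypothesis |
|---|---|---|
| polylogarithmic | quasi-polynomial time | none |
| not polylogarithmic | no quasi-polynomial algorithm\* | non-uniform ETH |
| not polylogarithmic | no $f(k)\lvert I\rvert^{k^\varepsilon}$ algorithm, for some $\varepsilon>0$\* | ETH |
| not polylogarithmic, with linear traces | no $f(k)\lvert I\rvert^{k^\varepsilon}$ algorithm, for any $\varepsilon<1$\* | ETH |

*Table 1: Unary ILP on admissible classes. Linear traces are defined in Subsection 2.2. New results are marked with \*.*

Both lower bounds come from an unconditional result (Theorem 3). It finds a large set of rows and columns that can exchange information in any pattern, using few copies of the linear system. If some set of rows distinguishes many more columns than it has rows, we extract a dense graph along which information can be sent. Otherwise, we show that every non-singular submatrix has a perfect matching along which information can be sent (Lemma 5). This turns linear-algebraic connectivity into disjoint paths.

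**Related Work and Technical Remarks.** Grohe [2007] and Marx [2010] showed that treewidth cannot be beaten on any class of constraint graphs. A polylogarithmic treewidth threshold for model checking on subgraph-closed classes is due to Kreutzer and Tazari [2010]. Ganian *et al.* [2014] gave a version under a non-uniform hypothesis. Our results are counterparts for ILP in which individual edges cannot be deleted. Grid theorems are known for matroids over finite fields [Geelen *et al.*, 2007] and for vertex-minors [Geelen *et al.*, 2023], but their proofs do not give the polynomial bounds needed here.

The algorithmic half of the dichotomy is essentially known [Cunningham and Geelen, 2007; Eiben *et al.*, 2018]; see Del Pia [2025] for a more general framework. The lower bounds of Fomin *et al.* [2018] and Knop *et al.* [2020] are sharper than ours, but they concern specially constructed matrices.

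Several ingredients are borrowed.

- Embedding an expander through the cut-matching game [Khandekar *et al.*, 2009] is a standard method for graphs; see, e.g., Chekuri and Chuzhoy [2016].
- Finding nearly equal columns by sampling goes back to Welzl [1988], and counting one-coordinate differences in a random sample to Haussler [1995].
- The extraction of a dense graph from superlinear neighborhood complexity follows ideas of Dreier *et al.* [2024; 2026].
- Enforcing equalities through the objective, and removing domain values with pendant trees, adapts Lemma 8 of Eiben *et al.* [2018].

## 2 Preliminaries

Logarithms are binary. Throughout, $A$ is an integer matrix with row set $R$ and column set $C$. The members of $E=R\sqcup C$ are its *elements*, and $n=|E|\ge2$. We write $A[R',C']$ for a submatrix, and we ignore the order of rows and columns.

Each element $e$ has a vector $a_e\in\mathbb Q^R$. For a column this is the column itself, and for a row it is the corresponding unit vector. For $Z\subseteq E$, let $\langle Z\rangle$ be the span of $\{a_e:e\in Z\}$.

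### 2.1 Integer Linear Programming

An instance $I$ of Unary ILP asks to maximize a linear function over the integer vectors $x$ with $Ax\le b$ and $l\le x\le u$. All numbers are finite and encoded in unary, and $|I|$ is the length of the encoding. *Quasi-polynomial* time means $2^{O(\log^a|I|)}$ for a constant $a$.

To *attach a leaf* to a matrix is to add a row or column with exactly one non-zero entry, which is 1 or 2. A class $\mathcal C$ of integer matrices is *admissible* if:

1. all entries are bounded in absolute value by a constant $\Delta\ge2$;
2. it is *hereditary*, i.e., closed under taking submatrices; and
3. it is *leaf-closed*, i.e., closed under attaching leaves.

Unary ILP$(\mathcal C)$ is the restriction to instances with $A\in\mathcal C$.

By the ETH and sparsification [Impagliazzo *et al.*, 2001], there is a $\delta>0$ such that 3-SAT with $m$ clauses cannot be solved in time $O(2^{\delta m})$. By the *non-uniform ETH* we mean that there is a $\delta>0$ such that, for all sufficiently large $m$, no Boolean circuit of size $2^{\delta m}$ decides 3-SAT with $m$ clauses. This form lets us treat classes whose matrices of large width are rare or hard to find.

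### 2.2 Clique-width and Rank-width

The *signed incidence graph* of $A$ has vertex set $E$ and an edge $yx$ with sign $A_{yx}$ for every non-zero entry. The *signed clique-width* $\operatorname{scw}(A)$ is the least number of labels needed to build this graph from labeled single vertices. The allowed operations are disjoint union, relabeling, and joining two label classes by edges of one sign.

Attaching any number of leaves raises $\operatorname{scw}$ by at most 3, since each pendant tree can be built with three extra labels when its root is introduced. A class has *polylogarithmic* signed clique-width if there is a $j$ such that all its members satisfy $\operatorname{scw}(A)\le j\log^j n$.

For $Z\subseteq E$ let
$$\rho(Z)=\dim\langle Z\rangle+\dim\langle E\setminus Z\rangle-|R|=\operatorname{rank}A[R\setminus Z,C\cap Z]+\operatorname{rank}A[R\cap Z,C\setminus Z].$$
A *decomposition* is a subcubic tree with leaf set $E$. Its width is the maximum of $\rho(Z)$ over the sets $Z$ of leaves on one side of an edge. The *rank-width* of $A$ is the minimum width of a decomposition.

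We say that $A$ has *trace exponent* $d$ if every submatrix with $r$ rows has at most $(r+1)^d$ distinct columns, and the same holds for the transpose. A class has *linear traces* if, for some constant $K$ and all $r\ge1$, its members satisfy both conditions with $Kr$ in place of $(r+1)^d$. These are the matrix forms of bounded VC-dimension and of linear neighborhood complexity. For example, 0/1 matrices of bounded twin-width have linear traces [Bonnet *et al.*, 2022].

The next two lemmas are standard.

**Lemma 1.** *Let $A$ have rank-width $w$ and signed clique-width $k$. Then $w\le2k$. If $A$ has trace exponent $d$, then $k\le4(w+1)^d$. In a class with linear traces, $k=O(w+1)$.*

*Proof.* Let $Z$ be the vertex set at some stage of a construction with $k$ labels. Vertices with equal labels have equal signed neighborhoods outside $Z$. Hence $\rho(Z)\le2k$, and so $w\le 2k$.

Conversely, the columns of a submatrix of rank at most $w$ are determined by their entries in at most $w$ rows, and symmetrically for its rows. Root an optimal decomposition. The leaf set $Z$ of any subtree splits into at most $2(w+1)^d$ classes, according to type (row or column) and signed neighborhood outside $Z$. At each inner node, use disjoint labels for the classes of the two children, insert the edges between them, and relabel. The case of linear traces is identical. □

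**Lemma 2** (cf. Cunningham and Geelen [2007]). *Unary ILP can be solved in time $|I|^{O(w+1)}$, where $w$ is the rank-width of the matrix.*

*Proof.* Compute a decomposition of width $O(w+1)$ by (F1) below, and root it. After adding slack variables, the constraints read $\sum_{e\in E}\xi_ea_e=b$, and all domains are polynomially bounded.

For each subtree with leaf set $Z$, record the attainable sums $\sum_{e\in Z}\xi_ea_e$ that lie in $b+\langle E\setminus Z\rangle$, each with its best objective value. These sums lie in an affine space of dimension $\rho(Z)$ and have polynomially bounded integer coordinates. So there are $|I|^{O(w+1)}$ of them. The records of a node are obtained by combining all pairs of records of its children. □

### 2.3 Known Results

A set $X\subseteq E$ is *well-linked* if $\rho(Z)\ge\min(|X\cap Z|,|X\setminus Z|)$ for all $Z\subseteq E$. We use the following facts.

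- **(F1)** If the rank-width is $w$, then there is a well-linked set of every size below $w$. A decomposition of width $O(w+1)$ can be found in $2^{O(w)}$ times polynomial time [Oum and Seymour, 2006].
- **(F2)** Two matroids on $E'$ with rank functions $r_1,r_2$ have a common independent set of size $\min_{Y\subseteq E'}(r_1(Y)+r_2(E'\setminus Y))$ [Edmonds, 1970].
- **(F3)** Let $|X|=s$ be even. Suppose that for every bisection of $X$ we are given a perfect matching between its two halves. Then the multigraph union of some $O(\log^2s)$ of these matchings, with repetitions allowed, has edge expansion $\Omega(1)$ [Khandekar *et al.*, 2009].
- **(F4)** In such a multigraph, the pairs of any matching on $X$ can be joined by paths that use each edge $O(\log s)$ times [Leighton and Rao, 1999; Raghavan and Thompson, 1987].
- **(F5)** A simple graph of average degree at least $88\ell$ has a set of $2\ell$ vertices such that the pairs of any matching on this set can be joined by vertex-disjoint paths [Mader, 1972; Bollobás and Thomason, 1996].
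- **(F6)** Let $\mathcal F\subseteq\Sigma^r$. Suppose that no projection of $\mathcal F$ onto $D+1$ coordinates contains a product of $D+1$ two-element sets. Then $|\mathcal F|\le(r|\Sigma|^2+1)^D$ [Haussler and Long, 1995].

A *matching on* a set means any collection of disjoint pairs of its members.

## 3 Routing in Matrices

We first define what it means for a matrix to connect many pairs of elements without interference.

A set $W$ of pairs of distinct elements is a *wiring* if there is an $F\subseteq E$ such that, modulo $\langle F\rangle$:

1. for each pair $\{e,f\}\in W$, the vectors $a_e$ and $a_f$ are non-zero and span the same line; and
2. the lines of the different pairs are linearly independent.

The pairs are called *wires*. To see the purpose of the definition, consider the system $\sum_e\xi_ea_e=0$. Leave the variables of $F$ free, and set to zero all other variables that are not ends of wires. What remains is one independent two-variable equation per wire.

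A wiring of a submatrix $A[R',C']$ is also a wiring of $A$, since we can add $R\setminus R'$ to $F$.

A set of pairs has *cost* at most $c$ if its pairs can be joined by edge-disjoint paths in the multigraph union of $c$ wirings, with repetitions allowed. A *router of cost $c\ge1$* is a set $X\subseteq E$ such that every matching on $X$ has cost at most $c$.

Call $A$ *$K$-thin* if every submatrix with $r\ge1$ rows has at most $Kr$ distinct columns.

**Theorem 3.** *Let $A$ be an integer matrix with $n$ elements and rank-width $w$, and let $K\ge1$.*

*(a) If $A$ has trace exponent $d$, $K\ge2^d$, and $A$ is not $K$-thin, then $A$ has a router of size at least $K^{1/d}/(352\log n)-3$ and cost $O(\log n)$.*

*(b) If $A$ is $K$-thin, then $A$ has a router of size at least $w-2$ and cost $O(K^2\log^7n)$.*

*The hidden constants are absolute.*

### 3.1 Matrices That Are Not Thin

The basic source of wires is a pair of columns that differ in a single row.

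**Lemma 4.** *Let $y_j$, $j\in J$, be distinct rows in $R'\subseteq R$. For each $j$, let $x_j,x_j'$ be columns whose restrictions to $R'$ differ exactly at $y_j$. Then one can choose $x_j^*\in\{x_j,x_j'\}$ so that the pairs $\{y_j,x_j^*\}$ can be partitioned into $O(\log n)$ wirings.*

*Proof.* Work in $A[R',C]$, where $a_{x_j}-a_{x_j'}$ is a non-zero multiple of $a_{y_j}$. It suffices to serve a third of the indices by one wiring, and then repeat.

Let $J_1\subseteq J$ be maximal such that the $2|J_1|$ vectors $a_{x_j},a_{x_j'}$, $j\in J_1$, are linearly independent. If $|J_1|\ge|J|/3$, then the pairs $\{y_j,x_j\}$, $j\in J_1$, form a wiring with $F=\{x_j':j\in J_1\}$.

Otherwise let $F=\{x_j,x_j':j\in J_1\}$ and compute modulo $\langle F\rangle$. By maximality, for every $j\in J$ the vectors $a_{x_j},a_{x_j'}$ span a space of dimension at most one. This space contains $a_{y_j}$. The vectors $a_{y_j}$ together span a space of dimension at least $|J|-2|J_1|>|J|/3$. Choose a basis among them. Each chosen $a_{y_j}$ spans the same line as one of its two columns, and these pairs form a wiring. □

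*Proof of Theorem 3(a).* Let $R'$ be an inclusion-minimal non-empty set of rows on which there are more than $K|R'|$ distinct columns. A single row has at most $2^d\le K$ distinct entries, so $|R'|\ge2$.

For $y\in R'$, let $S_y$ be the set of vectors on $R'-y$ that are the common restriction of two columns differing at $y$. By minimality, deleting $y$ reduces the number of distinct columns by more than $K$. Hence $|S_y|\ge K/2^d$. By the bound on traces, any set of rows on which the members of $S_y$ are pairwise distinct has size at least
$$\mu=K^{1/d}/2-1.$$

**A dense graph.** For $T\subseteq R'$, call $(y,y')$ a *$T$-arc* if $y\in R'$, $y'\in T-y$, and two members of $S_y$, restricted to $T-y$, differ exactly at $y'$.

Order $R'$ uniformly at random as $y_1,y_2,\dots$, and let $T_i=\{y_1,\dots,y_i\}$. Fix $y$. If two members of $S_y$ first differ at $y_i$, then $(y,y_i)$ is a $T_i$-arc. So $(y,y_i)$ is a $T_i$-arc for at least $\mu$ indices $i$. Given $T_i$, the row $y_i$ is uniformly distributed in $T_i$. Summing over $y$, we obtain
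$$\sum_i\frac1i\,\mathbb E[\text{number of }T_i\text{-arcs}]\ge\mu|R'|.$$
Since $\sum_{i\le n}1/i\le2\log n$, some set $T$ has at least $\mu|R'|/(2\log n)$ arcs.

A random choice gives a set $Y\subseteq R'$ such that at least a quarter of these arcs $(y,y')$ have $y\in Y$ and $y'\notin Y$. These arcs form a simple bipartite graph $G$ on $R'$ of average degree at least $\mu/(4\log n)$.

**Matchings in $G$ have cost $O(\log n)$.** Let $\{y_jy_j'\}_j$ be pairwise disjoint edges of $G$, with $y_j\in Y$. Let $\sigma_j,\sigma_j'\in S_{y_j}$ witness the $j$-th arc. We apply Lemma 4 three times.

1. On $R'$, use two columns that extend $\sigma_j$ and differ at $y_j$. This wires $y_j$ to a column $x_j$ extending $\sigma_j$.
2. In the same way, wire $y_j$ to a column $x_j'$ extending $\sigma_j'$.
3. On $T\setminus Y$, the columns $x_j$ and $x_j'$ differ exactly at $y_j'$. Wire $y_j'$ to one of them.

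Each pair $y_j,y_j'$ is now joined by its own path of two wires.

Finally, let $X$ be the set given by (F5) for $\ell=\lfloor\mu/(352\log n)\rfloor$. Any matching on $X$ is joined by vertex-disjoint paths in $G$, and the edges of these paths form two matchings in $G$. So $X$ is a router of the required size and cost. □

### 3.2 Thin Matrices

The next lemma is the core of the argument. The difficulty is to choose wires whose removal leaves a non-singular matrix, so that the process can continue.

**Lemma 5.** *Let $A$ be $K$-thin, and let $B=A[R_0,C_0]$ be square and non-singular. Then some perfect matching between $R_0$ and $C_0$ can be partitioned into $O(K^2\log^4n)$ wirings.*

*Proof.* Let $t=|R_0|$. If $t<8K$, take a perfect matching of non-zero entries of $B$. Each of its edges is a wiring of a $1\times1$ submatrix, so $t$ wirings suffice.

Now let $t\ge8K$. We will match at least $t/8$ rows to columns using $O(K^2\log^3n)$ wirings, so that the unmatched rows and columns again form a non-singular matrix. Repeating this $O(\log n)$ times proves the lemma. All vectors and spans below are taken in the matrix $B$.

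**Step 1: small dependent sets.** Sample $q=\lfloor t/(4K)\rfloor\ge t/(8K)$ rows of $B$ independently and uniformly, and let $h=16K\ln n$. Two columns that differ in more than $h$ rows agree on the sample with probability at most $e^{-hq/t}\le n^{-2}$. Fix a sample on which no such pair agrees.

The sample divides the columns into at most $Kq\le t/4$ classes. Pairing columns within classes gives $\ell\ge t/4$ disjoint pairs $x_j,x_j'$, each differing in at most $h$ rows. Let $G_j$ consist of $x_j$, $x_j'$ and the rows in which they differ, and put $P_j=\langle G_j\rangle$. Then
$$|G_j|\le g:=h+2\qquad\text{and}\qquad a_{x_j}\in\langle G_j-x_j\rangle.$$

**Step 2: removing the interference.** Among all subspaces $U=\langle F\rangle$ with $F\subseteq R_0\cup C_0$, choose one that maximizes
$$\sum_{j=1}^{\ell}\dim(P_j\cap U)-2g\dim U.\tag{1}$$
The choice $F=\emptyset$ has value 0, and the sum is at most $g\ell$. Hence $\dim U\le\ell/2$.

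Call a set of indices *skew* if the sum of the corresponding spaces $(P_j+U)/U$ is direct. We claim that the indices with $P_j\not\subseteq U$ can be partitioned into $O(g^2\log n)$ skew sets.

Let $J$ be any set of such indices, let $J'\subseteq J$ be a maximal skew subset, and put $U'=U+\sum_{j\in J'}P_j$. Every $j\in J$ satisfies $\dim(P_j\cap U')>\dim(P_j\cap U)$. For $j\in J'$ this holds because $P_j\not\subseteq U$, and for the other indices it holds by maximality of $J'$.

The space $U'$ is also a candidate in (1), so
$$|J|\le2g(\dim U'-\dim U)\le2g^2|J'|.$$
Removing $J'$ and repeating proves the claim.

**Step 3: choosing the matching.** Since $a_{x_j}\in\langle G_j-x_j\rangle$, there is a set $Q_j\subseteq G_j$ that contains $x_j$ and is minimally dependent modulo $U$. Its dependency has the form
$$a_{x_j}-\eta_ja_{x_j'}-d_j\in U,\tag{2}$$
where $\eta_j\in\mathbb Q$ and the vector $d_j\in\mathbb Q^{R_0}$ has support $Q_j\cap R_0$.

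Let $D$ be the $t\times\ell$ matrix with columns $d_j$. Let $H$ be the $\ell\times t$ matrix formed by the rows of $B^{-1}$ indexed by $x_1,\dots,x_\ell$. Then $Ha_{x_j}$ is the $j$-th unit vector, and $Ha_{x_j'}=0$. By (2), the matrix $HD$ differs from the identity by a matrix of rank at most $\dim U\le\ell/2$.

It follows that $HD$ has $\nu\ge\ell/2$ non-zero eigenvalues, counted with multiplicity. Their product is the sum of the principal minors of order $\nu$, so one of these minors is non-zero. Let $J_1$ be its index set and $C_1=\{x_j:j\in J_1\}$.

By the Cauchy–Binet formula, there is a set $R_1\subseteq R_0$ of size $\nu$ such that both $B^{-1}[C_1,R_1]$ and $D[R_1,J_1]$ are non-singular. This has two consequences.

- By Jacobi's identity for complementary minors, $B[R_0\setminus R_1,C_0\setminus C_1]$ is non-singular.
- There is a bijection $j\mapsto y_j$ from $J_1$ to $R_1$ with $y_j\in Q_j$.

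We match $x_j$ to $y_j$ for each $j\in J_1$. This gives $\nu\ge t/8$ pairs.

**Step 4: the wirings.** Let $j\in J_1$. The set $Q_j$ is minimally dependent modulo $U$ and contains both $x_j$ and $y_j$. So $P_j\not\subseteq U$, and the vectors $a_{x_j},a_{y_j}$ are non-zero and parallel modulo $U+\langle Q_j\setminus\{x_j,y_j\}\rangle$.

For a skew set $J'\subseteq J_1$, the pairs $\{x_j,y_j\}$, $j\in J'$, therefore form a wiring. It is witnessed by $F\cup\bigcup_{j\in J'}(Q_j\setminus\{x_j,y_j\})$. By Step 2, $O(g^2\log n)=O(K^2\log^3n)$ such wirings cover all the pairs. □

*Proof of Theorem 3(b).* We may assume $w\ge3$. By (F1), there is a well-linked set $X$ of even size $2t\ge w-2$. Consider any bisection $X=X_1\cup X_2$. Each half is linearly independent, because $\dim\langle X_i\rangle\ge\rho(X_i)\ge t$.

Apply (F2) on $E'=E\setminus X$ to the two matroids given by the vectors modulo $\langle X_1\rangle$ and modulo $\langle X_2\rangle$. For every $Y\subseteq E'$,
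$$r_1(Y)+r_2(E'\setminus Y)=\rho(Y\cup X_1)+|R|-2t\ge|R|-t.$$
Hence there is a set $S\subseteq E'$ such that $S_1=S\cup X_1$ and $S_2=S\cup X_2$ are both bases of $\mathbb Q^R$.

For $i=1,2$, the matrix $A[R\setminus S_i,\,C\cap S_i]$ is then square and non-singular. Let $M_i$ be its matching from Lemma 5. Direct $M_1$ from columns to rows and $M_2$ from rows to columns. At every element $e$, whether row or column, the out-degree minus the in-degree equals
$$[e\in S_1]-[e\in S_2]=[e\in X_1]-[e\in X_2].$$
Decomposing this flow gives edge-disjoint paths that match $X_1$ perfectly to $X_2$. So every bisection of $X$ has a perfect matching of cost $O(K^2\log^4n)$.

By (F3), $O(\log^2n)$ of these matchings form an expander on $X$. By (F4), any matching on $X$ can be joined by edge-disjoint paths in $O(\log n)$ copies of this expander. The total cost is $O(K^2\log^7n)$. □

## 4 Lower Bounds for Admissible Classes

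**Theorem 6.** *Let $\mathcal C$ be admissible. If $\mathcal C$ has polylogarithmic signed clique-width, then Unary ILP$(\mathcal C)$ can be solved in quasi-polynomial time. Otherwise it cannot, unless the non-uniform ETH fails.*

**Theorem 7.** *Assume the ETH, and let $\mathcal C$ be an admissible class whose signed clique-width is not polylogarithmic. Then there is an $\varepsilon>0$ such that Unary ILP$(\mathcal C)$ cannot be solved in time $f(k)\cdot|I|^{k^\varepsilon}$ for any function $f$, where $k$ is the signed clique-width of the instance. If $\mathcal C$ has linear traces, this holds for every $\varepsilon<1$.*

### 4.1 From Routers to Integer Programs

Several wirings can run on one matrix at the same time, each in its own digit of the variables.

**Lemma 8.** *Let $A$ have entries bounded in absolute value by $\Delta\ge2$, and a router $X$ of size $s\ge1$ and cost $c$. Then 3-SAT with $m$ clauses reduces to an instance of Unary ILP of size*
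$$(n\Delta)^{O(c\lceil m/s\rceil)}$$
*whose matrix arises from $A$ by attaching leaves. The reduction runs within the same bound, given access to $A$ and to a table of wirings and paths for all matchings on $X$.*

*Proof.* **Distributing the formula.** Assign at most $\lceil m/s\rceil$ clauses to each element of $X$. For each propositional variable, join its consecutive occurrences by *links*. The formula is satisfiable exactly when the occurrences can be given truth values that satisfy all clauses and agree across all links.

The links between different elements form a multigraph on $X$ of maximum degree at most $6\lceil m/s\rceil$. Split it greedily into $12\lceil m/s\rceil$ matchings. The table provides wirings $W_1,\dots,W_q$, where $q=12c\lceil m/s\rceil$, and edge-disjoint paths of wires for all these links.

**One wiring.** Let $W_i=\{\{e_j,f_j\}\}_j$ be witnessed by $F_i$, which we may take to be linearly independent. Both $F_i\cup\{e_j\}_j$ and $F_i\cup\{f_j\}_j$ are independent. Each has a non-zero maximal minor of absolute value at most $(n\Delta)^n$. So some prime $p_i\le(n\Delta)^{O(1)}$ divides neither minor.

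Over $\mathbb F_{p_i}$, both sets remain independent and each set $F_i\cup\{e_j,f_j\}$ remains dependent. Hence $a_{f_j}\equiv\gamma_ja_{e_j}$ modulo the span of $F_i$, with $\gamma_j\ne0$.

Consider the solutions $\zeta\in\mathbb F_{p_i}^E$ of $\sum_e\zeta_ea_e=0$ that vanish outside $F_i$ and the ends of the wires. Their restrictions to the ends are exactly the assignments with $\zeta_{e_j}=-\gamma_j\zeta_{f_j}$ for all $j$. We say that on this wire $e_j$ *reads* $\zeta_{e_j}$ and $f_j$ *reads* $-\gamma_j\zeta_{f_j}$. Thus the two ends of a wire read the same value, and the values on different wires can be chosen freely.

**All wirings together.** Put $L=n\Delta\max_ip_i$, $M=2L+1$ and $N=(M^q-1)/2$. Each integer in $[-N,N]$ has a unique expansion in base $M$ with $q$ digits from $[-L,L]$.

Introduce a variable $\xi_e\in[-N,N]$ for each element, subject to
$$\sum_{x\in C}A_{yx}\xi_x+\xi_y=0\qquad(y\in R).\tag{3}$$
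The $i$-th digit of $\xi_e$, taken modulo $p_i$, plays the role of $\zeta_e$ for $W_i$. Call a value of $\xi_e$ *allowed* if the following conditions hold.

1. If $e$ is a column, then its $i$-th digit lies in $[0,p_i-1]$ for every $i$.
2. If $e$ is neither in $F_i$ nor an end of a wire of $W_i$, then its $i$-th digit is divisible by $p_i$.
3. The element $e$ reads 0 or 1 on each of its wires. If a path passes through $e$, then $e$ reads the same bit on the two wires of that path.
4. If $e\in X$, then the occurrences assigned to $e$ have truth values that satisfy its clauses, agree across its internal links, and equal the bits it reads for its other links.

The allowed values can be listed in time $(nN)^{O(1)}$.

Suppose that (3) has a solution with allowed values. By condition 1 and the choice of $L$ there are no carries, so (3) holds in each digit separately. By conditions 2 and 3, the two ends of every path read the same bit. Condition 4 then gives a satisfying assignment.

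Conversely, a satisfying assignment determines a bit for each wire on a path. Give all other wires the bit 0. For each $i$, choose a solution $\zeta$ over $\mathbb F_{p_i}$ that realizes these bits. Use its column entries, lifted to $[0,p_i-1]$, as the $i$-th digits of the column variables. Define the row variables by (3). Their $i$-th digits agree with $\zeta$ modulo $p_i$, so all values are allowed.

**Removing the other values.** The variables $\xi_y$ in (3) are leaves with coefficient 1. Let $r$ be minimal with $2^r>2N$. For each element $e$ and each value $v\in[-N,N]$ that is not allowed, add new variables $u\in[1,2^r-1]$ and $z_0,\dots,z_r\in[-2^{r+1},2^{r+1}]$, with the equations
$$\xi_e+u+z_0=v,\qquad z_{i-1}+2z_i=0\quad(1\le i\le r).$$
These can be satisfied exactly when $\xi_e\not\equiv v\pmod{2^r}$, that is, when $\xi_e\ne v$. In the incidence graph they form a tree attached to $\xi_e$, with coefficients 1 and 2.

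Finally, replace every equality sign by $\le$ and maximize the sum of all left-hand sides. The optimum reaches the sum of all right-hand sides exactly when the equations have a solution. The unary size of the instance is $(n\Delta N)^{O(1)}$, as required. □

### 4.2 Proofs of Theorems 6 and 7

It remains to find routers whose size far exceeds their cost.

**Lemma 9.** *Let $\mathcal C$ be a hereditary class with bounded entries whose signed clique-width is not polylogarithmic, and let $0<\eta<1$. Then there is a constant $\kappa$ such that, for arbitrarily large $s$, some $A\in\mathcal C$ has a router of size $s$ and cost $c$ with*
$$c\log n\le s^{\eta}\qquad\text{and}\qquad\operatorname{scw}(A)\le s^{\kappa}.$$

*Proof.* Suppose first that all members of $\mathcal C$ have some common trace exponent $d\ge1$. For each $j$, choose a member with signed clique-width $k>j\log^jn$. Along this sequence, $k\to\infty$ and $\log n=k^{o(1)}$. By Lemma 1, the rank-width satisfies $k\le4(w+1)^d$. Hence $w\to\infty$ and $\log n=w^{o(1)}$.

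Apply Theorem 3 with $K=w^{\eta/3}$.

- In case (a), $s\ge w^{\eta/(3d)-o(1)}$ and $c\log n=w^{o(1)}$.
- In case (b), $s\ge w-2$ and $c\log n\le w^{2\eta/3+o(1)}$.

Both outcomes give the claim.

Now suppose that there is no common trace exponent. By (F6), the members of $\mathcal C$ or their transposes contain arbitrarily large products of two-element sets among their restricted columns. There are only finitely many possible entries, so one pair $\{\alpha,\beta\}$ occurs as a factor unboundedly often. As $\mathcal C$ is hereditary, it contains every matrix with entries in $\{\alpha,\beta\}$.

In particular, $\mathcal C$ contains the following matrix for every $t$. Its rows are $1,\dots,t$ and its columns are the two-element subsets of $\{1,\dots,t\}$. An entry is $\beta$ if the row belongs to the column, and $\alpha$ otherwise.

Any $r$ rows of this matrix distinguish at most $1+r+\binom r2$ columns, and any $r$ columns distinguish at most $2r+1$ rows. So it has trace exponent 2. For large $t$ it is not $(t/3)$-thin, and $\operatorname{scw}\le n\le t^2$. Theorem 3(a) gives a router of size at least $t^{1/2-o(1)}$ and cost $O(\log t)$, which suffices. □

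*Proof of Theorem 6.* The first statement follows from Lemmas 1 and 2.

For the second, suppose that Unary ILP$(\mathcal C)$ can be solved in time $2^{O(\log^a|I|)}$, where $a\ge1$. Take a matrix and a router from Lemma 9 with $\eta=1/(2a)$, and let $m=s\lceil\log s\rceil^2$.

Lemma 8 turns a formula with $m$ clauses into an instance with $\log|I|=O(s^\eta\log^2s)$. Its matrix lies in $\mathcal C$, because $\mathcal C$ is leaf-closed. The instance is therefore constructed and solved in time $2^{O(s)}$.

There are at most $s^s$ matchings on the router, and $c,\log n\le s$. So the matrix and the table required by Lemma 8 take $2^{O(s\log s)}$ bits. Hard-wiring them gives a circuit of size $2^{O(s\log s)}=2^{o(m)}$ for 3-SAT with $m$ clauses. Since $s$ can be arbitrarily large, the non-uniform ETH fails. □

*Proof of Theorem 7.* Fix a matrix $A\in\mathcal C$ with a router of size $s$ and cost $c$. Suppose that all instances whose matrix arises from $A$ by attaching leaves can be solved in time $O(|I|^\tau)$, where $\tau\ge1$.

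As $A$ is fixed, the table in Lemma 8 has constant size. So 3-SAT can be solved in time $O(2^{O(\tau cm\log n/s)})$, where the constant in the exponent depends only on $\Delta$. The ETH implies
$$\tau=\Omega\!\left(\frac{s}{c\log n}\right),\tag{4}$$
with a constant that does not depend on $A$.

An algorithm with running time $f(k)|I|^{k^\varepsilon}$ achieves $\tau=(\operatorname{scw}(A)+3)^\varepsilon$. Apply Lemma 9 with $\eta=1/2$, and let $\varepsilon=1/(3\kappa)$. Then $\tau=O(s^{1/3})$, whereas (4) gives $\tau=\Omega(s^{1/2})$. This is a contradiction for large $s$.

If $\mathcal C$ has linear traces, then all its members are $K$-thin for a constant $K$. Choose members with $k=\operatorname{scw}(A)\to\infty$ and $\log n=k^{o(1)}$. Lemma 1, Theorem 3(b) and (4) give
$$\tau=\Omega(k/\log^8n)=k^{1-o(1)}.$$
This excludes every $\varepsilon<1$. □

## 5 Concluding Remarks

On admissible classes, and under the non-uniform ETH, signed clique-width determines whether Unary ILP is solvable in quasi-polynomial time. The reduction uses the objective only to enforce equalities, so the lower bounds also hold for feasibility in equality form. Leaves serve only to restrict the values of variables and rows. If the input may list the permitted values of each variable and of each left-hand side, the lower bounds hold without leaf closure.

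The proofs have two limits. First, they lose polylogarithmic factors, so they do not separate polynomial from quasi-polynomial time. Second, Lemma 9 uses heredity and bounded entries to pass to matrices of bounded trace exponent. We do not know whether routers of comparable size and cost exist without a bound on the trace exponent. It would also be interesting to know whether Theorem 7 holds for every $\varepsilon<1$ on all of its classes when $k$ is replaced by rank-width.
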